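# CONFORMAL SCREENING AGAINST A FIXED PANEL: A $k^{3/2}$ THRESHOLD FOR VALIDITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal screening ranks a real sample among i.i.d. batches drawn from a mixture of profile prompts. A real panel with fixed composition is not such a batch, because its members answer from different distributions. We ask whether a candidate that matches the panel *on average* is still retained at the nominal rate. For questions with $k$ possible answers, the answer has a threshold. If every expected answer count is much larger than $\sqrt k\log^2k$, then every test with a convex acceptance region and level below $1/2$ asymptotically keeps its level, however much the respondents differ. This covers smoothed $f$-divergences, MMD and Wasserstein scores, with any reference sample. If the expected counts are much smaller than $\sqrt k$, a convex score can reject a perfect candidate with probability tending to one. For balanced answers, the critical panel size is therefore $k^{3/2}$, up to logarithms. The validity result extends Hoeffding's comparison of Poisson-binomial and binomial laws to many categories, below the sample sizes required by known normal approximations.

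## 1 INTRODUCTION

Synthetic survey responses are often produced by drawing a respondent profile at random and asking a language model to answer in that role. Anonymous (2026) screens such prompt mixtures by ranking the divergence score of $n$ real responses among the scores of $m$ synthetic batches. The screen has exact level when the real responses are i.i.d. from the candidate mixture.

Mixtures are used because respondents differ. Yet a quota sample, or a panel questioned after recruitment, does not redraw its profiles. Its responses are not exchangeable with the calibration batches, even if every prompt and every weight is correct. Fixing the composition lowers the covariance of the answer counts, so one might expect the screen to become conservative. We determine when this is true.

For two answers, Hoeffding (1956) showed that heterogeneity can only increase the probability of an integer interval containing the mean. For fixed $k$, Pearson's test is asymptotically conservative under proportional stratification (Rao & Scott, 1981). In a Gaussian limit, the same holds for convex acceptance regions of probability at least $1/2$. This is a known consequence of Ehrhard's inequality (Ehrhard, 1983; see Dadush et al., 2019).

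Reaching that limit is expensive when $k$ grows. Normal approximations of the multinomial require $n\gg k^2$ (Carter, 2002; Ouimet, 2021). General bounds for non-identical summands require more, along with a nondegenerate covariance (Bentkus, 2005; Fang & Koike, 2024).

Other comparisons do not preserve the level. Montgomery-Smith & Pruss (2001) compare tails of norms, losing constants in both the probability and the threshold. Han & Niles-Weed (2024) bound a $\chi^2$ divergence in terms of how much the individual laws differ. The factor-two guarantee of Barber & Ramdas (2026) needs the real and simulated data to share a marginal law. Garg et al. (2023) design new tests for the average distribution, whereas our question concerns tests already calibrated under i.i.d. sampling.

Our contributions are the following.

- **A multivariate comparison theorem.** When expected counts are much larger than $\sqrt k\log^2k$, heterogeneity cannot noticeably lower the probability of a convex set whose multinomial probability exceeds $1/2$ by a fixed margin.
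- **Validity of the screen.** With conservative tie-breaking, the screen keeps its level $\alpha$ up to additive errors that vanish as the panel and $m$ grow.
- **Sharpness.** The exponent $1/2$ in the count condition cannot be lowered. Some condition is needed even for the Gaussian-smoothed KL score.

## 2 PRELIMINARIES

**Notations.** Responses lie in a set of $k\ge2$ answers, identified with $[k]$ and possibly embedded in $\mathbb R^d$. Distributions on $[k]$ are column vectors, and $e_j$ is the $j$th basis vector. We write $\Phi$ for the standard normal distribution function and $\preceq$ for the positive semidefinite order. For symmetric matrices, $S=S'\pm E$ means $-E\preceq S-S'\preceq E$.

A score $S(P,P')$ compares the empirical measure $P$ of a batch with that of a reference sample, $P'$. We call it *convex* if $P\mapsto S(P,P')$ has convex sublevel sets for every $P'$.

At a fixed bandwidth, all scores in Anonymous (2026) are convex. Smoothing is linear and $f$-divergences are convex, the $L_2$ and MMD scores are norms, and $W_2^2$ is convex in each argument.

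## 3 SCREENING A FIXED PANEL

### 3.1 THE PANEL NULL

Respondent $i$ gives an answer $z_i\sim p_i$, independently for $i=1,\dots,n$. The $p_i$ are unknown and may be degenerate. A candidate $\theta$ with synthetic distribution $P_s^\theta$ satisfies the *panel null* if

$$\bar H_0^\theta:\qquad P_s^\theta=\frac1n\sum_{i=1}^n p_i .$$

Write

$$X=\sum_i e_{z_i},\qquad \mu=\sum_i p_i,\qquad \mu_*=\min_j\mu_j,\qquad Y\sim\mathrm{Multinomial}(n,\mu/n).$$

Answers with $\mu_j=0$ are discarded. Under $\bar H_0^\theta$, the panel has count vector $X$, and each calibration batch has a count vector distributed as $Y$.

**Remark 1 (When the panel null holds).** *It holds for a proportional quota sample whenever the candidate matches the population, even if the individual prompts are wrong. It also holds, conditionally on the observed profiles, when each prompt is correct and the weights are the observed profile frequencies. That candidate depends on the real sample, so a guarantee for prespecified candidates does not cover it.*

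### 3.2 THE SCREENING RULE

Draw a reference sample $\mathcal Z_s^\theta$ of size $N$ and $m$ batches of size $n$, all i.i.d. from $P_s^\theta$ and independent of the panel's answers. Let $S_t$ be the panel's score and $S_1,\dots,S_m$ the calibration scores. We use the conservative tie-breaking rule of Anonymous (2026, Corollary 2 with $\tau=0$). The retained set $\Theta^*$ is then given by

$$\theta\notin\Theta^*\iff 1+\#\{i:S_i\ge S_t\}\le\alpha(m+1).$$

## 4 THEORETICAL GUARANTEES

Section 4.1 gives the comparison theorem and its consequence for the screen. Section 4.2 shows what happens below the threshold.

### 4.1 VALIDITY ABOVE THE THRESHOLD

**Theorem 1 (Comparison over convex sets).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Suppose that*

$$\mu_*\ge C_\varepsilon\sqrt k\,\log^2k. \tag{1}$$

*Then every convex $K\subseteq\mathbb R^k$ with $\mathbb P(Y\notin K)\le\frac12-\varepsilon$ satisfies*

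$$\mathbb P(X\notin K)\le\mathbb P(Y\notin K)+\varepsilon .$$

The proof is in Appendix B. We place between $X$ and $Y$ a surrogate vector that keeps the skewness of the counts. Interpolating to it costs a relative variance of about $1/\mu_*$ in each coordinate, up to logarithms. A relative change of variance in $k$ coordinates is invisible in total variation when it is much smaller than $k^{-1/2}$, which explains (1). The surrogate is close to a quadratic image of a Gaussian vector, and a robust form of Ehrhard's inequality then gives the bound with no multiplicative loss.

**Corollary 2 (Validity for panels).** *Assume $\bar H_0^\theta$, condition (1), and $\alpha\le\frac12-\varepsilon$. For every convex score and all $N$ and $m$,*

$$\mathbb P\big(\theta\notin\Theta^*\mid\mathcal Z_s^\theta\big)\le\alpha+\varepsilon+\exp\{-2m(\tfrac12-\varepsilon-\alpha)^2\}.$$

The proof is in Appendix C.1.

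**Remark 2 (The other hypotheses).** *Take $k=2$ and deterministic respondents split evenly, so that $X=\mu$. A nonconvex test that rejects only at $\mu$ has i.i.d. level $O(n^{-1/2})$ and always rejects the panel. A half-space that just excludes $\mu$ does the same at a level tending to $1/2$. Neither convexity nor the restriction on the level can be dropped.*

### 4.2 FAILURE BELOW THE THRESHOLD

In the next two results, every prompt is exactly right for its profile and the candidate's weights equal the panel's composition. We assume $\alpha(m+1)\ge1$, so that rejection is possible.

**Theorem 3 (Sharpness).** *Let $L\ge2$, let $s$ be odd, and put $k=2L$ and $n=Ls$. There are $L$ prompts, a panel satisfying $\bar H_0^\theta$ with $\mu_*=n/k$, and a convex score such that*

$$\limsup_{N\to\infty}\mathbb P(\theta\in\Theta^*)\le(m+1)\exp(-ck/\mu_*^2)=(m+1)\exp(-ck^3/n^2),$$

*where $c>0$ is absolute.*

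Thus, for equally likely answers, the worst-case rejection probability is at most about $\alpha$ when $n\gg k^{3/2}\log^2k$. It can tend to one when $n\ll k^{3/2}$.

**Proposition 4 (Failure of smoothed KL).** *Fix $\sigma>0$ and $n,r\ge2$. There are $n$ prompts on $k=nr$ points of a Euclidean space, and a panel satisfying $\bar H_0^\theta$, such that the Gaussian-smoothed KL screen with bandwidth $\sigma$ has*

$$\limsup_{N\to\infty}\mathbb P(\theta\in\Theta^*)\le m\Big(\frac n{2r}+\frac{n!}{n^n}\Big).$$

The proofs are in Appendices C.2 and C.3. Both apply to any tie-breaking rule.

## 5 CONCLUSION

A convex screen calibrated on i.i.d. batches only needs the candidate to be right on average, provided each answer is expected somewhat more than $\sqrt k$ times. With much sparser counts, a perfectly representative panel can reject a perfect candidate.

Three limitations remain. The two bounds differ by a factor $\log^2k$. The constant $C_\varepsilon$ is not explicit, so the theorem does not certify a particular small panel. Finally, the threshold is for the class of all convex scores. For smoothed KL alone, we show failure only when $k\gg n^2$.

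## A AUXILIARY RESULTS

### A.1 Smoothed Poisson Variables

Let $U$ have the triangular density on $[-1,1]$, and let $\zeta_\lambda=\mathrm{Poi}(\lambda)-\lambda+U$, with independent terms. Its density $\rho_\lambda$ is the shifted linear interpolation of the Poisson mass function $\pi$.

Let $\chi_\lambda(x)=\sqrt\lambda\,x+(x^2-1)/6$ be the Cornish–Fisher map, and let $\xi$ be standard normal. The Hellinger distance $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$ dominates total variation, and its square is subadditive over products.

**Lemma 5.** *For $\lambda$ sufficiently large, the following hold with absolute constants.*

*(a) If $\lambda^{-1/2}\le\kappa\le1/4$, then $(\log\rho_\lambda)'(z)=-z/\lambda+O(\kappa^2)$ for almost every $|z|\le\kappa\lambda+4$.*

*(b) $|\mathbb E\phi''(\zeta_\lambda)|\le\sqrt2/\lambda$ for smooth $\phi:\mathbb R\to[0,1]$ with bounded derivatives.*

*(c) $d_H(\zeta_\lambda,\chi_\lambda(\xi))=O(1/\lambda)$. For $\lambda\le\lambda'\le2\lambda$, $d_H(\zeta_\lambda,\zeta_{\lambda'})=O(\lambda'/\lambda-1+1/\lambda)$.*

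*(d) Each of $\mathcal N(0,\pi/2)$ and $\mathrm{Poi}(1)-1$ can be coupled with $U$ so that, given $U$, it has mean $U$ and bounded variance.*

**Proof.** (a) Put $x=\lfloor z+\lambda\rfloor$. Then $\rho_\lambda'(z)=\pi(x)(\lambda-x-1)/(x+1)$ and $\rho_\lambda(z)=\pi(x)(1+O(\kappa))$. Divide, and use $1/\lambda\le\kappa^2$.

(b) We have $\mathbb E\phi''(x+U)=\phi(x+1)-2\phi(x)+\phi(x-1)$. Summation by parts bounds $|\mathbb E\phi''(\zeta_\lambda)|$ by $\mathbb E|1-2P/\lambda+P(P-1)/\lambda^2|$, where $P\sim\mathrm{Poi}(\lambda)$. This polynomial has second moment $2/\lambda^2$.

(c) For $|x|\le\lambda^{1/8}$, both $\zeta_\lambda/\sqrt\lambda$ and $\chi_\lambda(\xi)/\sqrt\lambda$ have density

$$\Phi'(x)\exp\Big\{\frac{x^3-3x}{6\sqrt\lambda}+O\Big(\frac{1+x^4}\lambda\Big)\Big\}.$$

For the first variable this is Stirling's formula, since linear interpolation has relative error $O((1+x^2)/\lambda)$. For the second, change variables using the root $x-(x^2-1)/(6\sqrt\lambda)+O((1+|x|^3)/\lambda)$. The other root contributes $O(e^{-\lambda})$.

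The two log-density ratios in (c) are therefore $O((1+x^4)/\lambda)$ and $O((1+x^4)(\lambda'/\lambda-1+1/\lambda))$. Integrate the inequality $(\sqrt p-\sqrt q)^2\le\max(p,q)\log^2(p/q)$. Each law gives mass $O(e^{-c\lambda^{1/4}})$ to the remaining range.

(d) Round $U$ without bias to $\pm1$ and multiply by an independent $|\mathcal N(0,\pi/2)|$, which has mean one. This gives the first coupling.

For the second, round $U$ without bias to an adjacent integer. The values $\pm1$ then have probability $1/6$ each. Replace the value $0$ by a draw from $\frac32\{\mathcal L(\mathrm{Poi}(1)-1)-\frac16\delta_{-1}-\frac16\delta_1\}$. This is a probability measure with mean zero, because $1/(2e)>1/6$. □

### A.2 A Robust Ehrhard Inequality

The next proof is the maximum-principle argument of Borell (2003), with a quadratic penalty added. The error does not depend on the dimension.

**Lemma 6.** *Let $\epsilon,r>0$, and let $v_0,v_1,v_2:\mathbb R^d\to[-r,r]$ be continuous with*

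$$\tfrac12v_1(x)+\tfrac12v_2(y)\le v_0\big(\tfrac{x+y}2\big)+\epsilon|x-y|^2\quad\text{for all }x,y.$$

*Put $V_i=\Phi^{-1}(\mathbb E\Phi(v_i(\xi)))$, where $\xi\sim\mathcal N(0,I_d)$. Then $\frac12V_1+\frac12V_2\le V_0+25\epsilon r^2$.*

**Proof.** By monotone approximation from below, we may assume $v_1=v_2=-r$ outside a compact set. The functions $u_i(t,x)=\Phi^{-1}(\mathbb E\Phi(v_i(x+\sqrt t\,\xi)))$ satisfy $|u_i|\le r$ and $2\partial_tu_i=\Delta u_i-u_i|\nabla u_i|^2$. Set

$$\mathsf g=\tfrac12u_1(t,x)+\tfrac12u_2(t,y)-u_0\big(t,\tfrac{x+y}2\big),\qquad J=\mathsf g-\epsilon|x-y|^2-25\epsilon r^2t .$$

We have $J\le0$ at $t=0$, and $\limsup J\le0$ as $|x|+|y|\to\infty$, uniformly in $t\in[0,1]$. If $J$ is positive somewhere, it therefore has a positive maximum with $t\in(0,1]$.

At that point, put $p=\nabla u_0$ and $w=4\epsilon(x-y)$. The first-order conditions give $\nabla u_1=p+w$ and $\nabla u_2=p-w$. Moving $x$ and $y$ together gives $\frac12\Delta u_1+\frac12\Delta u_2\le\Delta u_0$. Hence

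$$2\partial_t\mathsf g\le-\mathsf g|p|^2-(u_1-u_2)\langle p,w\rangle-\tfrac12(u_1+u_2)|w|^2\le\frac{r^2|w|^2}{\mathsf g}+r|w|^2 .$$

Since $J>0$, we have $|w|^2\le16\epsilon\mathsf g\le32\epsilon r$. Thus $\partial_t\mathsf g\le24\epsilon r^2$ and $\partial_tJ<0$, which is impossible at the maximum. So $J(1,0,0)\le0$. □

## B PROOF OF THE COMPARISON THEOREM

### B.1 Setup

Suppose that Theorem 1 fails for some $\varepsilon$. Then there is a sequence of instances along which

$$\omega:=\frac{\sqrt k\log^2k}{\mu_*}\to0,\qquad \mathbb P(Y\notin K)\to\alpha_0\le\tfrac12-\varepsilon,\qquad\mathbb P(X\notin K)\to\beta_0\ge\alpha_0+\varepsilon .$$

All $o(1)$ terms refer to this sequence. Fix constants $\delta,\gamma_0\in(0,1/8]$, to be chosen later. Put $\gamma=\gamma_0/\sqrt k$ and

$$D=\mathrm{diag}(\mu),\quad B=\sum_ip_ip_i^\top,\quad B_2=BD^{-1}B,\quad R=I-BD^{-1},\quad M=B+\gamma D .$$

Since $\mathrm{Cov}(X)=D-B$, we have $0\preceq B_2\preceq B\preceq D$. Also $RDR^\top=D-2B+B_2\preceq D$. Consequently both $I$ and $RR^\top$ are at most $D/\mu_*\preceq o(1)M$.

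Replace $K$ by the convex hull of the count vectors it contains, and then add the line $\mathbb R\mu$. This changes neither probability. Now $K=\{g\le0\}$, where

$$g(x)=\max_l\{\langle u_l,x\rangle-t_l\},\qquad u_l^\top Mu_l=1,\qquad\langle u_l,\mu\rangle=0,$$

and the maximum is over finitely many $l$.

We use test functions $f=\Psi\circ g$. Here $\Psi:\mathbb R\to[0,1]$ is fixed, smooth and nondecreasing, with bounded derivatives and $|\Psi''|\le A$. Each such $f$ is invariant under translation along $\mu$.

Suppose $E$ has mean zero and $\mathrm{Cov}(E)\preceq tM$. Keeping only the index $l$ that is active at $x$ and expanding $\Psi$ gives

$$f(x)\le\mathbb Ef(x+E)+At/2. \tag{2}$$

For $a,b\in[0,1]$, $c>0$ and $\Gamma\succeq0$, define the sum of independent terms

$$Z(a,b,c,\Gamma)=\sum_iI_i(e_{z_i}-p_i)+R\,\Pi(b)+\zeta+\zeta'+\mathcal N(0,\Gamma).$$

The $I_i$ are Bernoulli$(a)$. The vector $\Pi(b)$ has independent centered Poisson$(b\mu_j)$ coordinates. The vectors $\zeta,\zeta'$ have independent coordinates distributed as $\zeta_{c\mu_j/2}$. Apart from the triangular noise, the covariance of $Z$ is

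$$\Sigma=a(D-B)+b(D-2B+B_2)+cD+\Gamma .$$

### B.2 The Interpolation Lemma

**Lemma 7.** *Let $Z_0,Z_1$ have parameters $(a_0,b_0,c_0,\Gamma_0)$ and $(a_1,b_1,c_1,\Gamma_1)$. Suppose that $\delta\gamma\le c_0\le c_1$, that $c_1\ge\delta$, and that*

$$|(a_1+b_1+c_1)-(a_0+b_0+c_0)|\le\gamma,\qquad\delta M\preceq\Sigma_1-\Sigma_0\preceq2\delta M .$$

*Then $\mathbb Ef(Z_0)\le\mathbb Ef(Z_1)+2A\delta+o(1)$.*

**Proof.** Constants $C$ may depend on $A,\delta,\gamma_0$. Approximate $g$ uniformly by a log-sum-exp, which is smooth and convex and satisfies $\nabla g^\top M\nabla g\le1$. The estimates below are uniform over such approximations. Define

$$H^+=\Psi'(g)\nabla^2g+A\,\nabla g\nabla g^\top .$$

Then

$$-H^+\preceq\nabla^2f\preceq H^+,\qquad\mathrm{tr}\{M(H^+-\nabla^2f)\}\le2A. \tag{3}$$

For $Z=Z(a,b,c,\Gamma)$ with $c\ge\delta\gamma$, write

$$\bar H=\mathbb E\nabla^2f(Z),\qquad\bar H^+=\mathbb EH^+(Z),\qquad\mathcal E=\mathrm{tr}(M\bar H^+).$$

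Put $\Lambda=\omega^{-1/2}\log k$ and $\kappa^2=2\Lambda/(c\mu_*)$. Then $\kappa\to0$, uniformly in $c\ge\delta\gamma$.

*Step 1: bounded shifts.* Let $\lambda_j=c\mu_j/2$, let $\rho$ be the density of $\zeta$, and let $\mathcal G=\{z:|z_j|\le\kappa\lambda_j\text{ for all }j\}$. Define $w_j(z)=z_j/\lambda_j$ on $\mathcal G$, and $w=0$ elsewhere. For $\|h\|_1\le4$, Lemma 5(a) gives

$$\rho(z-h)/\rho(z)=1+\langle w(z),h\rangle+O(\kappa^2)\qquad(z\in\mathcal G).$$

Poisson tail bounds give $\mathbb P(\zeta+h\notin\mathcal G)\le2ke^{-\Lambda/C}$. By Lemma 5(b) and (3), for every $x$,

$$\mathrm{tr}\{D\,\mathbb EH^+(x+\zeta')\}\le3k/c+2A/\gamma\le Ck^{3/2}.$$

Hence $\mathbb EH^+(x+\zeta')\preceq Ck^{3/2}D^{-1}$.

Let $Z^\circ$ be either $Z$ or $Z_{-i}$, the sum with respondent $i$ omitted. Let $S$ be either $\nabla^2f$ or $H^+$. Splitting the integral over $\zeta$ into $\mathcal G$ and its complement gives

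$$\mathbb ES(Z^\circ+h)=\mathbb E\big[(1+\langle w(\zeta),h\rangle)S(Z^\circ)\big]\pm\big(C\kappa^2\,\mathbb EH^+(Z^\circ)+\nu D^{-1}\big), \tag{4}$$

where $\nu=Ck^{5/2}e^{-\Lambda/C}$. By the choice of $\Lambda$, the product of $\nu$ with any fixed power of $k$ is $o(1)$.

We need two consequences, for $\|h\|_1\le2$:

$$\mathbb E\nabla^2f(Z+h)=\bar H\pm C(\kappa\bar H^++\nu D^{-1}), \tag{5}$$

$$\mathbb E\nabla^2f(Z_{-i}+h)=\mathbb E\nabla^2f(Z+h)\pm C(\kappa^2\bar H^++\nu D^{-1}). \tag{6}$$

The first follows from $|\langle w,h\rangle|\le2\kappa$. For the second, apply (4) at $Z_{-i}$ with the shifts $h$ and $h+I_i(e_{z_i}-p_i)$. Their difference has mean zero, so the linear terms agree after averaging. The same averaging with $S=H^+$ and $h=0$ shows that $\mathbb EH^+(Z_{-i})\preceq2\bar H^++2\nu D^{-1}$.

*Step 2: partial derivatives.* Put

$$\mathcal T(v)=\mathbb E[f(Z+v)-f(Z)-\langle v,\nabla f(Z)\rangle]=\int_0^1(1-s)\,v^\top\mathbb E\nabla^2f(Z+sv)\,v\,ds .$$

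Let $q_j=BD^{-1}e_j$, which is a probability vector. Differentiating in the Poisson intensities gives

$$\partial_c\mathbb Ef(Z)=\sum_j\mu_j\mathcal T(e_j)=:\mathcal A,\qquad\partial_b\mathbb Ef(Z)=\sum_j\mu_j\mathcal T(e_j-q_j).$$

Also $\partial_a\mathbb Ef(Z)=\sum_i\mathbb E[f(Z_{-i}+e_{z_i}-p_i)-f(Z_{-i})]$. Taylor's formula and (6) turn this into

$$\partial_a\mathbb Ef(Z)=\sum_{i,j}p_{ij}\mathcal T(e_j-p_i)+O(\kappa^2\mathcal E/\gamma)+o(1).$$

The sums for $\partial_a$ and $\partial_b$ both have the form $\sum\varpi\,\mathcal T(e_j-q)$, over pairs $(j,q)$ with weights $\varpi$. In both, the weights with a given $j$ add to $\mu_j$, and $\sum\varpi\,qe_j^\top=B$. The matrix $B'=\sum\varpi\,qq^\top$ equals $B$ for $\partial_a$ and $B_2$ for $\partial_b$.

Expanding first in $q$ gives the identity

$$\mathcal T(e_j-q)-\mathcal T(e_j)=-\int_0^1q^\top\mathbb E\nabla^2f(Z+se_j)\,e_j\,ds+\int_0^1(1-s)\,q^\top\mathbb E\nabla^2f(Z+e_j-sq)\,q\,ds .$$

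If $-E\preceq S\preceq E$, polarization gives $2|q^\top Se_j|\le\gamma^{-1/2}(q^\top Eq+\gamma\,e_j^\top Ee_j)$. Apply this to the error in (5) and sum, using $B'+\gamma D\preceq M$. The result is

$$\sum\varpi\,\mathcal T(e_j-q)=\mathcal A+\tfrac12\mathrm{tr}\{(B'-2B)\bar H\}+O(\kappa\gamma^{-1/2}\mathcal E)+o(1).$$

Equation (5) also gives $\mathcal A=\frac12\mathrm{tr}(D\bar H)+O(\kappa\mathcal E/\gamma)+o(1)$. Along a path, this last error is multiplied by $\dot a+\dot b+\dot c$. The Gaussian part contributes exactly $\frac12\mathrm{tr}(\dot\Gamma\bar H)$.

So, on any smooth path with $|\dot a|,|\dot b|\le1$ and $|\dot a+\dot b+\dot c|\le\gamma$,

$$\frac d{dt}\mathbb Ef(Z)\ge\tfrac12\mathrm{tr}(\dot\Sigma\bar H)-\mathsf e(t)\,\mathcal E-o(1),\qquad\mathsf e=C\Big(\frac\kappa{\sqrt\gamma}+\frac{\kappa^2}\gamma\Big), \tag{7}$$

uniformly in $t$.

*Step 3: the path.* Interpolate $a,b,c$ linearly. Then $\mathsf e$ is nonincreasing and $c(t)\ge\delta\max(\gamma,t)$. Therefore

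$$\int_0^1\frac{\kappa^2}\gamma\,dt\le\frac{2\Lambda(1+\log(1/\gamma))}{\delta\gamma\mu_*}=O(\omega^{1/2}).$$

By Cauchy–Schwarz, $\int_0^1\mathsf e=o(1)$.

Let $\phi(t)=\int_0^t\mathsf e\big/\int_0^1\mathsf e$. This function is concave, so $\phi(t)\ge t$. We may therefore take

$$\Gamma(t)=(1-t)\Gamma_0+t\Gamma_1+(\phi(t)-t)\,\delta M\succeq0 .$$

With this choice, $\delta\phi'M\preceq\dot\Sigma\preceq\delta(1+\phi')M$. By (3) and (7),

$$\frac d{dt}\mathbb Ef(Z)\ge\big(\tfrac12\delta\phi'-\mathsf e\big)\mathcal E-A\delta(1+\phi')-o(1).$$

The first term is nonnegative once $\int_0^1\mathsf e\le\delta/2$. Integrating over $[0,1]$ proves the lemma. □

### B.3 A Surrogate Between the Panel and the Multinomial

Put $\Gamma_1=(1-\delta)(B-B_2)+\delta M$, and consider the following vectors.

| Vector | $(a,b,c,\Gamma)$ | $\Sigma$ |
|---|---|---|
| $Z_0$ | $(1,\ 0,\ \delta\gamma,\ 0)$ | $D-B+\delta\gamma D$ |
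| $Z_1$ | $(0,\ 1-\delta,\ \delta+\delta\gamma,\ \Gamma_1)$ | $D-B+2\delta M$ |
| $Z_2$ | $(0,\ 1-\delta,\ \delta+\delta\gamma,\ \Gamma_1+(1-3\delta)M)$ | $(1+\gamma)D-\delta M$ |
| $Z_3$ | $(0,\ 0,\ 1+\gamma,\ 0)$ | $(1+\gamma)D$ |
| $Z_4$ | $(0,\ 0,\ 1-2\delta\gamma,\ 0)$ | $(1-2\delta\gamma)D$ |

Lemma 7 applies to the pairs $(Z_0,Z_1)$ and $(Z_2,Z_3)$.

The surrogate is $Z_*=Z_1+RU_0$, where $U_0$ is an independent vector of independent triangular variables. Let $W\sim\mathcal N(0,(1-4\delta)M)$ be independent of it.

**Lemma 8.** *With an absolute constant $C_0$,*

$$\mathbb Ef(X)\le\mathbb Ef(Z_*)+3A\delta+o(1),\qquad\mathbb Ef(Z_*+W)\le\mathbb Ef(Y)+4A\delta+C_0\gamma_0+o(1).$$

**Proof.** The vector $Z_0$ is $X-\mu$ plus independent centered noise of covariance at most $2\delta M$. The first inequality follows from (2), then Lemma 7, then (2) for the noise $RU_0$.

For the second, we move from $Z_*+W$ to $Y$ in five steps. The cost of a step is the most by which $\mathbb Ef$ can decrease.

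1. Use Lemma 5(d) and (2), conditionally, to replace $U_0$ by $\mathcal N(0,\frac\pi2I)$. Then add Gaussian noise of covariance $\delta M-\frac\pi2RR^\top$. This yields $Z_2$, at cost $A\delta/2+o(1)$.
2. Lemma 7 yields $Z_3$, at cost $2A\delta+o(1)$.
3. By Lemma 5(c), the total variation distance from $Z_3$ to $Z_4$ is at most $C_0\sqrt k(\gamma+1/\mu_*)=C_0\gamma_0+o(1)$.
4. Use Lemma 5(d) to replace the two triangular variables in each coordinate by centered Poisson$(1)$ variables. Then add centered Poisson$(\delta\gamma\mu_j-2)$ noise. By (2), this yields $\Pi(1-\delta\gamma)$, at cost $A\delta/2+o(1)$.
5. Up to a multiple of $\mu$, this vector is multinomial with a random size $T\sim\mathrm{Poi}((1-\delta\gamma)n)$. Since $n\gamma^2\ge\gamma_0^2\mu_*\to\infty$, we have $0\le n-T\le2\delta\gamma n$ with probability $1-o(1)$. On that event, add $n-T$ further draws from $\mu/n$. Their count vector has mean parallel to $\mu$ and covariance at most $2\delta M$. By (2), this yields $Y$, at cost $A\delta+o(1)$. □

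### B.4 Proof of Theorem 1

Fix a small $\eta\in(0,\varepsilon)$. Let $\Psi$ vanish on $(-\infty,0]$ and equal one on $[\eta,\infty)$. Choose $\delta$ and $\gamma_0$ so that $4A\delta+C_0\gamma_0\le\eta$. Pass to a subsequence along which $g(Z_*)$ converges in law to a variable $G$ in $[-\infty,\infty]$.

The first inequality of Lemma 8, applied with $\Psi(\cdot+\eta)$, gives

$$\beta_0\le\mathbb P(G\ge-\eta)+\eta. \tag{8}$$

For each $z$, we have $g(z+W)\ge g(z)+\langle u_l,W\rangle$, where $l$ is active at $z$. The last term is $\mathcal N(0,1-4\delta)$ for every $l$. So the second inequality of Lemma 8 gives

$$\mathbb P\big(G+\sqrt{1-4\delta}\,\xi\le\eta\big)\ge1-\alpha_0-\eta, \tag{9}$$

where $\xi$ is an independent standard normal.

By (8) and (9), $G$ is neither almost surely $-\infty$ nor almost surely $+\infty$. Hence

$$\psi(t)=\Phi^{-1}\big(\mathbb P(G+\eta\xi\le t)\big)=\Phi^{-1}\big(\mathbb E\Phi((t-G)/\eta)\big)$$

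is finite, continuous and nondecreasing.

*The function $\psi$ is concave.* We can write $Z_*=R\zeta''+\zeta+\zeta'+\mathcal N(0,\Gamma_1)$, where all $3k$ smoothed Poisson coordinates have intensity at least $\delta\mu_*/2$. Replace each of them by the image of an independent standard normal under the corresponding $\chi_\lambda$. By Lemma 5(c), the law changes by $O(\sqrt k/(\delta\mu_*))=o(1)$ in total variation. The resulting vector is the image of $\mathcal N(0,I_{4k})$ under a quadratic map $\Xi$.

The columns of $R$ have $\ell_1$ norm at most $2$, so

$$\big\|\Xi\big(\tfrac{x+y}2\big)-\tfrac12\Xi(x)-\tfrac12\Xi(y)\big\|_1\le|x-y|^2/12 .$$

Also $\|u_l\|_\infty\le(\gamma\mu_*)^{-1/2}=o(1)$. Convexity of $g$ now gives

$$g\circ\Xi\big(\tfrac{x+y}2\big)\le\tfrac12g\circ\Xi(x)+\tfrac12g\circ\Xi(y)+o(1)\,|x-y|^2 .$$

Given $t_1,t_2$, put $t_0=(t_1+t_2)/2$ and $v_i=(t_i-g\circ\Xi)/\eta$. These functions satisfy the midpoint hypothesis of Lemma 6 with $\epsilon=o(1)$. Clip $v_1,v_2$ to $[-3r,r]$ and $v_0$ to $[-r,r]$.

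The hypothesis survives clipping. If $v_1(x)$ or $v_2(y)$ is at most $-3r$, the clipped average is at most $-r$. Otherwise it is at most both $r$ and the unclipped average.

Apply Lemma 6, pass to the limit along the subsequence, and let $r\to\infty$. We obtain $\psi(t_0)\ge\frac12\psi(t_1)+\frac12\psi(t_2)$. Since $\psi$ is continuous, it is concave.

*Conclusion.* Put

$$t_*=-\eta-\sqrt\eta,\qquad s^2=1-4\delta-\eta^2\ge\tfrac14,\qquad z=\Phi^{-1}(1-\alpha_0-\eta)>0 .$$

Let $b\ge0$ be a supergradient of $\psi$ at $t_*$. By (9),

$$\Phi(z)\le\mathbb E\Phi\big(\psi(\eta-s\xi)\big)\le\mathbb E\Phi\big(\psi(t_*)+b(\eta-t_*)-bs\xi\big)=\Phi\Big(\frac{\psi(t_*)+b(\eta-t_*)}{\sqrt{1+b^2s^2}}\Big).$$

For $0\le d\le z$, the infimum of $z\sqrt{1+y^2}-dy$ over $y\ge0$ is $\sqrt{z^2-d^2}$. Therefore, for small $\eta$,

$$\psi(t_*)\ge\sqrt{z^2-4(2\eta+\sqrt\eta)^2}.$$

Finally, $\mathbb P(G\ge-\eta)\,\Phi(\eta^{-1/2})\le\mathbb P(G+\eta\xi>t_*)=1-\Phi(\psi(t_*))$. Together with (8), this gives

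$$\beta_0\le\eta+\frac{1-\Phi\big(\sqrt{z^2-4(2\eta+\sqrt\eta)^2}\big)}{\Phi(\eta^{-1/2})}.$$

The right side tends to $\alpha_0$ as $\eta\to0$. This contradicts $\beta_0\ge\alpha_0+\varepsilon$. □

## C REMAINING PROOFS

### C.1 Proof of Corollary 2

Condition on the reference sample, and view the score as a function $S(x)$ of the count vector. Put $p(x)=\mathbb P(S(Y)\ge S(x))$.

The set $\{x:p(x)>a\}$ is a strict or weak sublevel set of $S$, so it is convex. Also $\mathbb P(p(Y)\le a)\le a$. Theorem 1 gives $\mathbb P(p(X)\le a)\le a+\varepsilon$ for all $a\le\frac12-\varepsilon$.

Let $j=\lfloor\alpha(m+1)\rfloor$. If $j=0$, the screen never rejects. Otherwise, let $V$ be the $j$th smallest of $m$ independent uniform variables. Given $X$, the number of calibration scores at least $S_t$ is $\mathrm{Bin}(m,p(X))$. The rejection probability is therefore

$$\mathbb P(p(X)<V)\le\mathbb EV+\varepsilon+\mathbb P(V>\tfrac12-\varepsilon).$$

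Here $\mathbb EV=j/(m+1)\le\alpha$. The last term equals $\mathbb P(\mathrm{Bin}(m,\frac12-\varepsilon)\le j-1)$. Since $j-1\le\alpha m$, Hoeffding's tail inequality gives the stated bound. □

### C.2 Proof of Theorem 3

Let prompt $\ell$ be uniform on $\{2\ell-1,2\ell\}$. Take $s$ respondents from each profile, and give the prompts equal weights. Use the score $S(P,P')=\|P-P'\|_\circ$, with the seminorm

$$\|v\|_\circ=\sum_{\ell=1}^L|v_{2\ell-1}-v_{2\ell}|.$$

For a simple random walk of $T$ steps, let $h(T)$ be its expected absolute value and $z(T)$ its probability of ending at zero. Then $h(T+1)-h(T)=z(T)$. So $h+z/2$ has increments $(z(T)+z(T+1))/2$. These are nonincreasing, and hence $h+z/2$ is concave.

Let $T\sim\mathrm{Bin}(n,1/L)$, which has mean $s$. Since $s$ is odd, $z(s)=0$. Jensen's inequality gives

$$\mathbb E\|X\|_\circ-\mathbb E\|Y\|_\circ=L\{h(s)-\mathbb Eh(T)\}\ge\tfrac L2\,\mathbb Ez(T).$$

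The variable $T$ is even with probability at least $1/2$, and it exceeds $4s$ with probability at most $1/4$. For even $T\le4s$, we have $z(T)\ge(8s)^{-1/2}$. The gap between the two means is thus at least $\Delta=L/(8\sqrt{8s})$.

Changing one response changes either seminorm by at most $2$. By McDiarmid's inequality, each one-sided deviation of $\Delta/3$ has probability at most $\exp(-\Delta^2/(18n))\le\exp(-ck/\mu_*^2)$.

Outside $m+1$ such events, the panel's count vector has seminorm at least $\Delta/3$ larger than that of every calibration batch. The seminorm of the reference measure tends to zero in probability as $N\to\infty$. Once it is below $\Delta/(6n)$, the panel has the strictly largest score and the candidate is rejected. □

### C.3 Proof of Proposition 4

In $n$ mutually orthogonal subspaces, take regular simplices centered at the origin, each with $r$ unit vertices. Distinct vertices of one simplex have inner product $-1/(r-1)$. The answers are these vertices multiplied by a small $\varrho>0$.

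Let prompt $\ell$ be uniform on the $\ell$th simplex. Take one respondent from each profile, and give the prompts equal weights. Then $P_s^\theta$ has mean zero.

Let $P$ be the empirical measure of a batch whose unscaled vertices sum to $v$. With $\varphi_\sigma$ the Gaussian kernel,

$$(P*\varphi_\sigma)(x)/\varphi_\sigma(x)=1+\varrho\langle v,x\rangle/(n\sigma^2)+O(\varrho^2e^{C|x|}).$$

The same expansion holds for $P_s^\theta$, with no linear term. Both ratios are at least $e^{-C(1+|x|)}$, so dominated convergence gives

$$D_{\rm KL}(P*\varphi_\sigma\,\|\,P_s^\theta*\varphi_\sigma)=\frac{\varrho^2|v|^2}{2n^2\sigma^2}+o(\varrho^2).$$

There are finitely many batches. We can therefore fix $\varrho$ so small that a strictly larger $|v|$ always gives a strictly larger score. By continuity, these strict inequalities persist for the empirical reference measure, with probability tending to one as $N\to\infty$.

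The panel always has $|v|^2=n$. A calibration batch that repeats a profile but no answer has $|v|^2\le n-2/(r-1)$. A batch fails to be of this kind with probability at most $n!/n^n+\binom n2/(nr)$. A union bound over the $m$ batches completes the proof. □
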